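# SMALL STATES HIDE CHRONOLOGY: HOW FAR REORDERING CAN CANCEL A SEQUENTIAL LEARNER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A signed combination of the orderings of $r$ small updates can cancel a learner's response up to order $\eta^r$. Over all learners this is optimal, but the usual argument lets the fast state grow linearly with $r$. We ask how far cancellation can go when the state has $n$ coordinates. For every $n\ge2$ we determine the answer up to an absolute constant. At fixed $n$, the deepest contrast vanishes to order $\Theta(r^{1+1/(2n)})$. When $n^{m-1}\ll r\ll n^m$ for a fixed integer $m\ge2$, we also obtain the leading constant: the order is $(m/2+o(1))r$. Order $r$ therefore remains asymptotically correct until the number of histories is comparable to the square of the state dimension, and then rises in steps of $r/2$. The main difficulty is to show that no contrast, among the $r!$ dimensions available, cancels further. The same staircase holds for a two-layer GELU learner of bounded width, with the key dimension in place of $n$.

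## 1 INTRODUCTION

A test-time learner applies each update to the state left by its predecessors, so its output depends on processing order. Anonymous (2027) exposes this dependence with *chronology contrasts*, fixed signed sums of outputs over reorderings of the same $r$ histories. Suitable contrasts remove every term below order $\eta^r$. That work characterizes universal cancellation by separating derivative words in a state space built for the purpose.

An actual learner has a fixed number of fast parameters, however long its history. We ask what this restriction does to cancellation. Equivalently, at what order in $\eta$ does the last contrast become visible?

Four histories and a scalar state already show a difference. Weight the 24 orderings by their signs. Deleting any one history cancels these weights, so the response is $O(\eta^4)$. Its fourth-order coefficient is an alternating product of four vector fields on the line, which is identically zero. The response is thus $O(\eta^5)$ for every smooth scalar learner. Classical identities explain why this one coefficient vanishes, but they do not locate the first coefficient that survives.

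We locate it in three stages:

$$\boxed{\text{cancellation}\longrightarrow\text{visibility}\longrightarrow\text{realization in an MLP.}}$$

**Contributions.** We establish (i) the largest cancellation order, up to an absolute constant, for all $n,r\ge2$; (ii) its leading constant between consecutive powers of $n$; and (iii) a transfer of these results to squared-loss training of a two-layer network.

Table 1: **Largest cancellation order for $r$ histories and $n$ state coordinates.**

| Regime | Order |
|---|---|
| $n\ge r$ (classical) | $r$ |
| $r\ll n^2$ | $(1+o(1))\,r$ |
| $n^{m-1}\ll r\ll n^m$, fixed $m\ge2$ | $(m/2+o(1))\,r$ |
| $(\log r)^2\le n\le r$ | $\Theta(r\log r/\log n)$ |
| Fixed $n\ge2$ | $\Theta(r^{1+1/(2n)})$ |

## 2 Finite States Cancel beyond Order $r$

An *$n$-dimensional learner* consists of $C^\infty$ vector fields $X_1,\dots,X_r$ on $\mathbb R^n$, a $C^\infty$ scalar readout $h$, and an initial state $\theta_0$. History $i$ applies $\Phi_i^\eta=\mathrm{Id}+\eta X_i$. For a chronology $\pi\in S_r$ and a contrast $c\in\mathbb R^{S_r}$, put

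$$o_\pi(\eta)=h\big(\Phi^\eta_{\pi_r}\circ\cdots\circ\Phi^\eta_{\pi_1}(\theta_0)\big),\qquad \Delta_c^\eta=\sum_{\pi}c_\pi\,o_\pi(\eta).$$

The weights $c$ are chosen before the learner and its data. Define

$$\operatorname{ord}_n(c)=\sup\{K:\Delta_c^\eta=O(\eta^K)\text{ for every $n$-dimensional learner}\}.$$

The *cancellation depth* is

$$\kappa_n(r)=\sup_{c\ne0}\operatorname{ord}_n(c).$$

Nested-commutator contrasts give $\kappa_n(r)\ge r$ (Anonymous, 2027, Theorem 2.2).

**Visible chronology.** Let $\mathcal V_K\subseteq\mathbb R^{S_r}$ be the span of the functions $\pi\mapsto[\eta^k]o_\pi$, over all $k\le K$ and all $n$-dimensional learners. Then $\operatorname{ord}_n(c)>K$ exactly when $c\perp\mathcal V_K$. Consequently,

$$\kappa_n(r)\le K\quad\Longleftrightarrow\quad\mathcal V_K=\mathbb R^{S_r}.\tag{1}$$

**Proposition 2.1** (Cancellation by counting)**.** *For all $n,r\ge1$ and integers $K\ge0$,*

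$$\operatorname{ord}_n(\operatorname{sgn})\ge\frac12\sum_{j\ge0}\left(r-\binom{2n+j}{j}\right)_{+},\qquad \dim\mathcal V_K\le\binom{nr+K}{K}^2.$$

In a Taylor expansion, each history acts through monomial operators $\theta^\alpha\partial^\beta$ in $2n$ symbols. The sign contrast survives only if the $r$ histories use different monomials, and one power of $\eta$ pays for at most two symbols. The proof is in Section A.

The second bound shows that deep cancellation is widespread. At order $r$, the visible fraction of the $r!$ dimensions is at most $(e^3(n+1)^2/r)^r$. For fixed $n$ and large $r$, it is still at most $e^{-r}$ at order $c_nr^{1+1/(2n)}$, for some $c_n>0$.

Counting does not exclude a specially designed contrast that cancels much further. The next section excludes it.

## 3 Every Contrast Becomes Visible at the Counting Scale

Counting can be far from sharp for such questions. It shows that an alternating product of $N\times N$ matrices vanishes with $N^2+1$ factors, whereas $2N$ factors already suffice (Amitsur & Levitzki, 1950). We show that cancellation depth has no comparable collapse.

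### 3.1 ALL STATE DIMENSIONS

Let $m(n,r)$ be the least $m$ with $\binom{2n+m}{m}\ge r$. It is the degree needed to give each history its own monomial operator.

**Theorem 3.1** (Cancellation depth)**.** *There is an absolute constant $C$ such that, for all $n,r\ge2$,*

$$\tfrac18\,r\,m(n,r)\le\operatorname{ord}_n(\operatorname{sgn})\le\kappa_n(r)\le C\,r\,m(n,r).$$

*In particular, $\kappa_n(r)=\Theta(r^{1+1/(2n)})$ for each fixed $n\ge2$.*

By (1), it suffices to isolate one chronology. The direct method passes through $r$ distinct states and has each history verify the state it receives. This costs order $r^{1+1/n}$. Reducing the number of states does not repair the method, because the Amitsur–Levitzki identity makes every linear automaton with at most $r/2$ states blind to the sign contrast.

Our construction uses a large lattice counter, most of which is rarely read. For fixed $n$, the histories form about $\sqrt r$ blocks, whose increments point in different directions. A few tests require the counter to reach extreme positions, which sorts the blocks. Inside a block, each history reads only the counter's residue modulo a small prime. Both tasks use the same $n$ coordinates, and this halves the excess exponent. Section B gives the construction.

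### 3.2 THE STAIRCASE BETWEEN POWERS OF THE DIMENSION

**Theorem 3.2** (Half-integer staircase)**.** *Fix an integer $m\ge2$ and let $r\to\infty$. If $r=o(n^m)$, then $\kappa_n(r)\le(m/2+o(1))r$. If also $n^{m-1}=o(r)$, then*

$$\frac{\kappa_n(r)}r\longrightarrow\frac m2,\qquad \frac{\operatorname{ord}_n(\operatorname{sgn})}r\longrightarrow\frac m2.$$

A state with $n\gg\sqrt r$ therefore reveals every contrast by order $(1+o(1))r$. With $n\ll\sqrt r$, some contrast stays hidden until order at least $(3/2-o(1))r$.

For the upper bound, we arrange histories on copies of an $m$-regular graph and pass one symbol along each edge. This costs $m/2$ powers of $\eta$ per history. A symbol does not identify its sender. However, any consistent reassembly conserves a total quadratic energy, and the intended assembly is its unique minimizer. Section C gives the details.

These constructions use freely chosen update fields. We next ask whether a standard architecture supplies enough of them.

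## 4 The Law Holds for a Two-Layer Learner

Consider $f(k;A,w)=w^\top\phi(Ak)$ with key dimension $d$ and width $W$. Each history $(k_i,v_i)$ triggers one simultaneous gradient step on $\frac12(f(k_i)-v_i)^2$, and the output is $f(q)$ at a query $q$. Assume that $\phi$ is real analytic on $\mathbb R$ and that $\phi'$ is bounded and nonconstant. This includes GELU, SiLU, softplus, and tanh.

Each Taylor coefficient of $\Delta_c^\eta$ is analytic in the initialization, keys, values, and query. Let $\operatorname{ord}_\phi(c)$ be the index of the first coefficient that is not identically zero. It is the actual vanishing order for Lebesgue-almost every choice of these inputs.

**Theorem 4.1** (Realization by gradient updates)**.** *For $d\ge4$, every width $W\ge1$, and every contrast $c$,*

$$\operatorname{ord}_{W(d+1)}(c)\le\operatorname{ord}_\phi(c)\le\operatorname{ord}_{\lfloor d/2\rfloor-1}(c).$$

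At any width, the deepest contrast therefore has order $(1+o(1))r$ when $r=o(d^2)$. At bounded width, it has order $(m/2+o(1))r$ whenever $d^{m-1}\ll r\ll d^m$ for a fixed $m\ge2$. The proof is in Section D.

## 5 Related Work

**Chronology contrasts.** Our question comes from the universal-cancellation result of Anonymous (2027, Appendix A.2); see also Xu (2026) for commutator contrasts in test-time training. Nguyen et al. (2026) use paired reversal to remove second-order dependence on data order. These results do not track state dimension.

**Identities of vector fields.** Alternating products of vector fields on $\mathbb R^n$ vanish once their length exceeds a threshold of order $n^2$ (Razmyslov, 1994; Dzhumadil'daev, 2004). Related identities in Weyl algebras are studied by Dzhumadil'daev & Yeliussizov (2015) and Dotsenko & Lopatin (2026). In the other direction, Glückstad et al. (2025) prove independence of $r$-fold iterated neural vector fields when $n\ge r-1$. In our setting, results on products of $r$ vector fields concern the multilinear coefficient at order $\eta^r$. We know of no earlier determination of the first surviving order. Proposition 2.1 extends the classical alternation argument and the dimension count of Regev (1972) to all orders. Our main contribution is the matching upper bounds.

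**Rigidity from convexity.** Section B uses the ordering of primitive lattice vectors by slope from Jarník (1926), and a least-denominator estimate of Kruyswijk & Meijer (1977), for which we include a proof. Section C adapts the quadratic-weight method of Behrend (1946) and Strassen (1987). Its closest precedent is Vrana & Christandl (2017), where edge connectivity controls a tensor degeneration.

## 6 Discussion and Limitations

Historical support gives the earliest order at which an interaction may appear. State dimension determines how much later the full chronology becomes visible. The two orders agree asymptotically for $r\ll n^2$ and separate for $r\gg n^2$.

Three cases remain unresolved here. For a scalar state we prove only $\Omega(r^{3/2})\le\kappa_1(r)\le r^2$. We do not determine the transitions at $r\asymp n^m$. For $r=o(n^2)$ we prove $\kappa_n(r)\sim r$, which is weaker than equality and does not settle the minimal degree of an identity of vector fields.

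All orders refer to $\eta\to0$ at fixed $r$. They give no bound on coefficient sizes or on the cost of evaluating a contrast. Theorem 4.1 uses keys of unrestricted norm.

## REPRODUCIBILITY STATEMENT

No result relies on an experiment or a computer calculation. The appendix proves all statements, using standard facts about Farey sequences, Bertrand's postulate, Menger's theorem, and the connectivity of Harary graphs.

## APPENDIX ROADMAP

Section A converts trajectories into operator words and proves the lower bounds. Sections B and C prove the upper bounds in Theorems 3.1 and 3.2, independently of each other. Section D treats the two-layer learner.

## A OPERATOR WORDS AND CANCELLATION

### A.1 THE VISIBLE SPACE

Translate the initial state to $0$. Given operators $D_1,\dots,D_r$ and a readout $h$, their *word function* is

$$\pi\longmapsto(D_{\pi_1}\cdots D_{\pi_r}h)(0).$$

Call an operator *admissible* if it is the identity, or a differential operator with smooth coefficients and no zeroth-order term.

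**Lemma A.1.** *The space $\mathcal V_K$ is spanned by the word functions of admissible operators whose orders sum to at most $K$. One may restrict to monomial readouts and admissible monomial operators $\theta^\alpha\partial^\beta$.*

*Proof.* The pullback $h\mapsto h\circ\Phi_i^\eta$ has Taylor expansion $\sum_j\eta^jT_j(X_i)$, where

$$T_j(X)=\sum_{|\beta|=j}\frac{X^\beta}{\beta!}\,\partial^\beta.$$

Hence $[\eta^k]o_\pi$ is the sum, over $j_1+\dots+j_r=k$, of the word functions with $D_i=T_{j_i}(X_i)$. This proves one inclusion.

Conversely, a linear space containing all values of a vector-valued polynomial contains its coefficients. Replacing $X_i$ by $t_iX_i$ therefore puts each of these summands in $\mathcal V_K$. For $j\ge1$, substitute

$$X=s_1f e_{l_1}+s_2e_{l_2}+\dots+s_je_{l_j}.$$

The coefficient of $s_1\cdots s_j$ in $T_j(X)$ is $f\partial_{l_1}\cdots\partial_{l_j}$. Apply this substitution separately to each history and use multilinearity to obtain all admissible words. Finally, a word function depends on only finitely many Taylor coefficients at $0$, so monomials suffice. □

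We will also use that $\kappa_n(r)$ is nonincreasing in $n$ and nondecreasing in $r$. For the first fact, add unused coordinates. For the second, append a fixed last history to every chronology in a contrast. Expanding that last update in $\eta$ expresses the new response through the old contrast with other readouts, so its order cannot decrease.

### A.2 PROOF OF THE LOWER BOUNDS

*Proof of Proposition 2.1.* Take $D_i=\theta^{\alpha_i}\partial^{\beta_i}$ and $h=\theta^{\alpha_0}$, with $\sum_i|\beta_i|\le K$. The word function vanishes unless

$$\alpha_0+\sum_{i=1}^r\alpha_i=\sum_{i=1}^r\beta_i.$$

Thus $\alpha_0$ is determined, and each of the tuples $(\alpha_i)_{i\ge1}$ and $(\beta_i)_{i\ge1}$ has at most $\binom{nr+K}{K}$ possibilities. This proves the dimension bound.

A word function with two equal operators is orthogonal to $\operatorname{sgn}$. If the operators are distinct, at most $N_j=\binom{2n+j}{j}$ of them have $|\alpha_i|+|\beta_i|\le j$. Any word function not orthogonal to $\operatorname{sgn}$ therefore satisfies

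$$2K\ge\sum_{i=1}^r(|\alpha_i|+|\beta_i|)\ge\sum_{j\ge0}(r-N_j)_+.\qquad\square$$

For Theorem 3.2, retain the terms $j<m$ to get $2\operatorname{ord}_n(\operatorname{sgn})\ge mr-O_m(n^{m-1})$.

For Theorem 3.1, put $m=m(n,r)$. The ratio $N_j/(j+1)$ is nondecreasing and $N_{m-1}<r$, so $\sum_{j<m}N_j\le r(m+1)/2$. If $m\ge2$, the order is at least $r(m-1)/4\ge rm/8$. If $m=1$, it is at least $(r-1)/2\ge r/8$. This argument also applies when $n=1$.

### A.3 ISOLATING ONE CHRONOLOGY

**Lemma A.2.** *Suppose $\mathcal V_K$ contains an integer-valued function that, modulo some prime $p$, is nonzero at exactly one permutation. Then $\kappa_n(r)\le K$.*

*Proof.* Relabeling histories preserves $\mathcal V_K$. The $r!$ relabelings of the function form an integer matrix that has, modulo $p$, exactly one nonzero entry in each row and column. Its determinant is a nonzero integer. Now apply (1). □

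Operators in a word act from right to left. Below, *scan* means this order of action, the reverse of chronology. Isolating a scan is equivalent to isolating a chronology.

## B THE UPPER BOUND IN EVERY DIMENSION

Implicit constants in this section are absolute.

### B.1 COUNTER TESTS

Give history $i$ an increment $a_i\in\mathbb Z^n$ and a polynomial *test* $g_i$ in $n$ variables. Let $\lambda^{(i)}$ be the sum of the increments scanned before $i$.

**Lemma B.1.** *The function $\prod_i g_i(\lambda^{(i)})$ belongs to $\mathcal V_K$ for $K=r+\sum_i\deg g_i$.*

*Proof.* Set $h=e^{s\theta_1}$ and $D_i=e^{a_i\cdot\theta}\,\partial_1\,g_i(\partial-se_1)$. These operators are admissible, and

$$D_i\,e^{(se_1+\lambda)\cdot\theta}=(s+\lambda_1)\,g_i(\lambda)\,e^{(se_1+\lambda+a_i)\cdot\theta}.$$

Extract the coefficient of $s^r$ from their word function. □

We may attach several tests to one history by multiplying them. The *cost* of a test is its degree.

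**Lemma B.2** (Direct construction)**.** *If $\binom{n+J}{J}\ge r$, then $\kappa_n(r)\le r(J+1)$. In particular, $\kappa_1(r)\le r^2$.*

*Proof.* Choose distinct points $\mu_1=0,\mu_2,\dots,\mu_r$ of the simplex $\{\mu\in\mathbb N_0^n:|\mu|\le J\}$, where $|\mu|$ is the coordinate sum. On this simplex, the degree-$J$ polynomial

$$\binom{J-|\lambda|}{J-|\mu|}\prod_{l=1}^n\binom{\lambda_l}{\mu_l}$$

is the indicator of $\mu$. Let $g_i$ be the indicator of $\mu_i$, and set $a_i=\mu_{i+1}-\mu_i$ for $i<r$ and $a_r=0$. Induction on position shows that only the scan $1,\dots,r$ has a nonzero product, and that product is $1$. Apply Lemmas B.1 and A.2. □

### B.2 FORCING A CUT

Number histories in their intended scan order. Say that *cut $s$ holds* if the first $s$ positions contain exactly $\{1,\dots,s\}$. The cuts at the two ends always hold.

**Lemma B.3.** *Let $\ell<s<t$. Suppose an integer linear form $\varphi$ is negative on $a_i$ for $\ell<i\le s$ and positive on $a_i$ for $s<i\le t$. Then history $s+1$ has a test of cost*

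$$R=\sum_{\ell<i\le t}|\varphi(a_i)|$$

*that is integer-valued on $\mathbb Z^n$ and equals $1$ on the intended scan. If cuts $\ell$ and $t$ hold and the test is nonzero, then cut $s$ holds.*

*Proof.* Put $z=\varphi(\lambda)-\varphi(a_1+\dots+a_s)$ and use

$$\prod_{j=1}^R(1-z/j)=(-1)^R\binom{z-1}{R}.$$

When the outer cuts hold, the predecessors of history $s+1$ are $\{1,\dots,\ell\}\cup P$ for some $P\subseteq(\ell,t]$. Then

$$z=\sum_{i\in P\,\triangle\,(\ell,s]}|\varphi(a_i)|\in\{0,\dots,R\}.$$

The test is nonzero only if $z=0$, which means $P=(\ell,s]$. □

### B.3 SEPARATING SLOPES

The Farey sequence of order $Q$ lists the reduced fractions in $[0,1]$ with denominator at most $Q$. Represent $\nu/\delta$ by the vector $(\delta,\nu)$. We use three standard facts. Distinct members differ by at least $Q^{-2}$. Consecutive members have vectors of determinant $\pm1$. Their denominators $\delta,\delta'$ satisfy $\delta+\delta'>Q$. In particular, the gap between consecutive members has length $1/(\delta\delta')$.

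**Lemma B.4** (Least denominators)**.** *Let $\delta(I)$ be the least denominator of a fraction in $I$. Summing over the $2^t$ closed dyadic subintervals of $[0,1]$ of length $2^{-t}$,*

$$\sum_I\delta(I)=O(2^{3t/2}).$$

*Proof.* If $\delta(I)>Q\ge1$, then $I$ lies in a gap of the Farey sequence of order $Q$. Let $x$ be the smaller denominator at the ends of this gap. Its length is at most $2/(xQ)$, so $x\le2^{t+1}/Q$. Each $x$ accounts for at most $2x$ gaps. These gaps therefore have total length at most $8\cdot2^t/Q^2$, which bounds the proportion of intervals with $\delta(I)>Q$. The mean of $\delta(I)$ is at most

$$1+\sum_{Q\ge1}\min(1,8\cdot2^t/Q^2)=O(2^{t/2}).\qquad\square$$

### B.4 THE LATTICE CONSTRUCTION

**Proposition B.5.** *For $n,r\ge2$, $\kappa_n(r)=O(n\,r^{1+1/(2n)})$.*

*Proof.* Let $Q$ be the least power of two with $Q\ge8r^{1/(2n)}$. Choose a prime $p\in[Q,2Q]$, and define $T$ by $2^T=Q^2/32$.

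**Separators.** The level-zero separators are $0$ and $1$. At each level $1\le t\le T$, choose a fraction of least denominator in every closed dyadic interval of length $2^{-t}$. There are at most $2^{T+1}=Q^2/16$ separators. Those of levels at most $t$ leave gaps of length at most $2^{1-t}$.

At least half the pairs in $\{1,\dots,Q\}^2$ are coprime, since the reciprocal squares of the primes sum to less than $1/2$. The Farey sequence of order $Q$ thus has at least $1+Q^2/4$ members and contains at least $Q^2/8$ disjoint consecutive pairs. Discard each pair whose closed interval contains a separator. Each separator removes at most one pair, so the number $M$ of remaining pairs satisfies

$$Q^2/16\le M\le Q^2.$$

**Blocks.** Take a remaining pair, with vectors $u,v\in\mathbb Z^2$, and an index $\gamma=(\gamma_3,\dots,\gamma_n)\in\{0,\dots,Q-1\}^{n-2}$. Define

$$b_1=(u,2\gamma),\qquad b_2=(v,2\gamma),\qquad b_l=b_1+e_l\quad(3\le l\le n).$$

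These vectors form a basis of $\mathbb Z^n$ because $\det(u,v)=\pm1$.

The corresponding *block* has $p^n$ histories. For $1\le j<p^n$, its $j$th increment is $b_l$, where $p^{l-1}$ is the largest power of $p$ dividing $j$. Its last increment is $b_1$.

Write $j<p^n$ in base $p$ with digits $j_0,\dots,j_{n-1}$, and put $j_n=0$. Among the first $j$ increments, the number equal to $b_l$ is

$$\lfloor j/p^{l-1}\rfloor-\lfloor j/p^l\rfloor\equiv j_{l-1}-j_l\pmod p.$$

These residues determine $j$. Hence, in the intended order, the histories of one block see pairwise distinct counters modulo $p$.

For each Farey pair, concatenate its blocks in lexicographic order of $\gamma$ and keep the first $B=\lceil r/M\rceil$ histories. Enough are available, since $Mq_0\ge Q^{2n}/16\ge r$ for $q_0=Q^{n-2}p^n$. Call the result a *group*, and list the groups by increasing slope. This defines the intended scan on $MB$ histories, where $r\le MB=O(r)$.

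We now attach tests. A cut is omitted whenever it coincides with an end or with a cut already imposed.

**Cuts between groups.** Process the separators by level. For a level-$t$ separator $\nu/\delta$ with $t\ge1$, apply Lemma B.3 with

$$\varphi(\lambda)=\delta\lambda_2-\nu\lambda_1.$$

The outer cuts come from the nearest separators of earlier levels. They enclose a slope interval of length at most $2^{2-t}$, which contains $O(2^{-t}Q^2)$ groups. Each increment in it has $|\varphi(a_i)|\le\delta Q2^{2-t}$. Its sign is the required one, because no separator meets a retained pair's interval.

This test costs $O(BQ^3\,4^{-t}\delta)$. By Lemma B.4, all levels together cost

$$O\Big(BQ^3\sum_{t\ge1}2^{-t/2}\Big)=O(MBQ).$$

Each remaining cell has slope width at most $64/Q^2$ and contains $O(1)$ groups. Between two consecutive groups in a cell, use the mediant of their two nearest slopes as a separator. Its denominator is at most $2Q$, so $|\varphi(a_i)|\le128$ throughout the cell. These tests cost $O(MB)$ in total and force all remaining cuts between groups.

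**Cuts between blocks.** This step is empty when $n=2$. Within a group, unimodularity gives an integer linear form $\chi$ in the first two coordinates with $\chi(u)=\chi(v)=1$. It equals $1$ on every increment of the group.

Sort by repeatedly bisecting the range of $\gamma_3$, then that of $\gamma_4$, and so on. Suppose the current cell fixes $\gamma_3,\dots,\gamma_{l-1}$ and restricts $\gamma_l$ to a dyadic range of $w$ integers, whose upper half begins at $\gamma^*$. Use

$$\varphi(\lambda)=2\lambda_l-(4\gamma^*-1)\chi(\lambda).$$

Coordinate $l$ of an increment is $2\gamma_l$ or $2\gamma_l+1$. Thus $\varphi$ is negative on the lower half, positive on the upper half, and at most $2w$ in absolute value. Summing over $w=Q,Q/2,\dots,2$ charges each history at most $4Q$ per coordinate. These tests force all cuts between blocks at cost at most $4nQMB$.

**Order inside blocks.** Let $\mu^{(i)}$ be the counter seen by history $i$ in the intended scan. Attach the test

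$$\prod_{l=1}^n\Big(1-(\lambda_l-\mu^{(i)}_l)^{p-1}\Big).$$

Modulo $p$, this is the indicator of $\lambda\equiv\mu^{(i)}$. These tests cost at most $2nQMB$.

**Isolation.** Every test is integer-valued and equals $1$ on the intended scan. Suppose their product is nonzero modulo $p$ on some scan. Then every cut test is nonzero, so all cuts hold, by induction in the order they were imposed.

Each block therefore occupies its intended positions and starts from its intended counter. Only its first history accepts that residue. After this history acts, only the second accepts, and so on. The scan is the intended one.

The total cost is $O(nQMB)=O(nQr)$. Lemmas B.1 and A.2, with monotonicity in $r$, complete the proof. □

### B.5 PROOF OF THEOREM 3.1

The lower bound is in Section A.2. Put $m=m(n,r)$.

If $m\ge n$, then

$$r\le\binom{2n+m}{2n}\le\Big(\frac{3em}{2n}\Big)^{2n}.$$

Hence $nr^{1/(2n)}=O(m)$, and Proposition B.5 applies.

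If $m<n$, then $r\le(3en/m)^m$. Choose $m$ disjoint sets of $\lfloor n/m\rfloor$ variables. Selecting one variable from each set, with an exponent in $\{1,\dots,17\}$, gives at least $(17n/(2m))^m\ge r$ monomials of degree at most $17m$. Lemma B.2 yields $\kappa_n(r)\le18rm$. □

## C PROOF OF THE STAIRCASE LAW

### C.1 A RIGID FAMILY OF EDGE LABELS

Fix $m\ge2$ and an even $L>m$. On the vertices $\{0,\dots,L-1\}$, taken modulo $L$, join $t$ to $t\pm1,\dots,t\pm\lfloor m/2\rfloor$. If $m$ is odd, also join $t$ to $t+L/2$. This graph is $m$-regular and $m$-connected (Harary, 1962). Write $E$ for its edges and $E_t$ for the edges at $t$.

For positive weights $\omega$ and edge labels $z\in\mathbb R^E$, set

$$\mathcal E(z)=\sum_{t\ne0}\mathcal E_t(z),\qquad \mathcal E_t(z)=\sum_{\{e,e'\}\subseteq E_t}\omega_{t,e,e'}(z_e-z_{e'})^2.$$

By connectivity, $\mathcal E$ is positive definite on labelings that vanish on $E_0$. Each boundary value $g\in\mathbb R^{E_0}$ therefore has a unique extension $Hg$ of least energy. The matrix $H$ depends rationally on $\omega$. Let $H_t$ be its $m\times m$ submatrix with rows $E_t$.

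**Lemma C.1.** *There are positive rational weights for which every $H_t$ is invertible.*

*Proof.* We have $H_0=I$. Fix $t\ne0$. Menger's theorem gives $m$ internally disjoint paths from $0$ to $t$, which use all edges at both endpoints. Give weight $\Omega$ to each pair of consecutive edges on these paths, and weight $1$ to all other pairs.

For a fixed $g$, an extension that is constant along each path has energy independent of $\Omega$. The minimizer's consecutive differences along these paths are therefore $O(\Omega^{-1/2})$. As $\Omega\to\infty$, $H_t$ tends to a permutation matrix.

Thus each $\det H_t$ is a nonzero rational function of the weights. Their product is nonzero at some positive rational point. □

Fix such weights and put $b=\lceil r^{1/m}\rceil$. Since $H$ is a fixed rational matrix, each coordinate of $Hg$ takes $O_{m,L}(b)$ values as $g$ ranges over $\{1,\dots,b\}^m$.

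### C.2 THE OPERATOR WORD

Put $J=\lceil r/L\rceil$. For large $r$, choose distinct $g_1,\dots,g_{J+1}\in\{1,\dots,b\}^m$. Introduce a state variable $x_{e,\zeta}$ for each edge $e$ and each possible label $\zeta$. Introduce also $mb$ variables $y_{l,\zeta}$, and write $Y(g)=\prod_{l=1}^m y_{l,g(l)}$. The total number of variables is $O_{m,L}(r^{1/m})$.

The histories are $(s,t)$ for $1\le s\le J$ and $0\le t<L$, together with $(J+1,0)$. We call $t$ the *type*, and histories of type zero *leaders*. Each operator first *erases* some variables by differentiation, then *writes* some by multiplication:

1. For $s\le J$ and each edge $e=\{t,t'\}$ with $t<t'$, other than $\{0,L-1\}$, history $(s,t)$ writes $x_{e,(Hg_s)_e}$ and history $(s,t')$ erases it.
2. For $s\le J$ and $e=\{0,L-1\}$, history $(s,L-1)$ writes $x_{e,(Hg_s)_e}$ and leader $(s+1,0)$ erases it.
3. Leader $(s,0)$ erases the variables of $Y(g_s)$. If $s\le J$, it writes $Y(g_{s+1})$.

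Take $h=Y(g_1)$. Every history erases a variable, so all operators are admissible. Their total order is

$$K=\frac{JmL}{2}+(J+1)m=\Big(\frac m2+\frac mL\Big)r+O_{m,L}(1).\tag{2}$$

The lexicographic scan has value $1$.

### C.3 UNIQUENESS OF THE SCAN

Consider a scan with nonzero value. Rule 3 forces the leaders to act in order. Every history except the first leader must erase a variable on the cycle $0,1,\dots,L-1,0$. The first leader therefore acts first. From then until the last leader acts, exactly one cycle variable is present. The types must follow the cycle.

The scan thus consists of $J$ rounds and the final leader. Round $s$ contains leader $(s,0)$ and histories $(\sigma_t(s),t)$ for $t\ne0$, where each $\sigma_t$ permutes $\{1,\dots,J\}$.

For each edge, writes and erasures alternate, and every erased label must equal the label just written. Round $s$ therefore defines a labeling $z^s\in\mathbb R^E$ with

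$$z^s|_{E_0}=g_s,\qquad z^s|_{E_t}=H_tg_{\sigma_t(s)}\quad(t\ne0).$$

Since $\mathcal E_t$ depends only on the labels in $E_t$,

$$\sum_s\mathcal E(z^s)=\sum_{t\ne0}\sum_s\mathcal E_t(Hg_{\sigma_t(s)})=\sum_s\mathcal E(Hg_s).$$

Minimality gives $\mathcal E(z^s)\ge\mathcal E(Hg_s)$ for each $s$. All these inequalities must be equalities, so $z^s=Hg_s$. Lemma C.1 then gives $\sigma_t(s)=s$ for all $s,t$. The scan is lexicographic.

*Proof of Theorem 3.2.* If $r=o(n^m)$, then for each fixed $L$ the construction eventually fits in $n$ coordinates. It has at least $r$ histories. Lemmas A.1 and A.2, monotonicity, and (2) give

$$\limsup\frac{\kappa_n(r)}r\le\frac m2+\frac mL.$$

Let $L\to\infty$. When $n^{m-1}=o(r)$, Section A.2 supplies the matching lower bound for the sign contrast. □

## D REALIZATION BY A TWO-LAYER LEARNER

*Proof of Theorem 4.1.* The first inequality holds because the learner has $W(d+1)$ parameters. For the second, put $n=\lfloor d/2\rfloor-1$. Suppose the network's contrast has identically zero coefficients through order $K$. We show that $c$ annihilates every admissible monomial word in $n$ variables of total order at most $K$.

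**Reduction to one neuron.** Write $w=R\bar w$ with $\bar w_0=e_1$. Take values $v_i=R^2t_i$ and step size $R^{-3}\eta$. With $\bar f=f/R$, the updates of the rows $a_j$ of $A$ and of $\bar w$ are

$$a_j^+=a_j+\eta\,(t_i-\bar f(k_i)/R)\,\bar w_j\,\phi'(k_i\cdot a_j)\,k_i,$$

$$\bar w^+=\bar w+\eta R^{-2}(t_i-\bar f(k_i)/R)\,\phi(Ak_i).$$

Each Taylor coefficient of $\bar f(q)$ is polynomial in $1/R$. Letting $R\to\infty$ transfers the vanishing to a learner on $\mathbb R^d$ with fields $t_i\phi'(k_i\cdot a)k_i$ and readout $\phi(q\cdot a)$.

Put $\psi_j=(\phi')^j$. Extracting coefficients in the $t_i$ shows that, at every initial point, $c$ annihilates the words with

$$D_i=\psi_{j_i}(k_i\cdot a)\,(k_i\cdot\partial)^{j_i},\qquad h=\phi(q\cdot a),\qquad \sum_i j_i\le K.\tag{3}$$

By analyticity, this remains true for sufficiently small complex $k_i$ and $q$, with the dot product extended bilinearly.

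**Separating multiplication from differentiation.** Pair $2n+2$ real coordinates into complex coordinates $x_l,\bar x_l$ for $0\le l\le n$, and ignore any remaining coordinate. If

$$k\cdot a=\sum_l(\mu_lx_l+\nu_l\bar x_l),$$

then

$$k\cdot\partial=2\sum_l(\nu_l\partial_{x_l}+\mu_l\partial_{\bar x_l}).$$

Choose the initial point with $x_0=\bar x_0=1$ and all other coordinates zero. For every key and the query, set $\mu_0=0$ and $\nu_0=b$, with $b$ small and real. No function in (3) then depends on $x_0$, and no operator differentiates $\bar x_0$. We may therefore set $\bar x_0=1$ throughout. In the remaining coordinates, an operator in (3) becomes

$$2^j\,\psi_j(b+\mu\cdot x+\nu\cdot\bar x)\,(\nu\cdot\partial_x+\mu\cdot\partial_{\bar x})^j.$$

For $|\beta|=j\ge1$, its coefficient of $\mu^\alpha\nu^\beta$ acts on polynomials in $x$ as

$$\frac{2^j\,j!}{\alpha!\,\beta!}\,\psi_j^{(|\alpha|)}(b)\;x^\alpha\partial_x^\beta.$$

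In particular, it preserves this space of polynomials. The case $j=0$ supplies the identity. The coefficient of $\mu^\alpha\nu^0$ in the readout is $\phi^{(|\alpha|)}(b)\,x^\alpha/\alpha!$.

Because $\phi'$ is bounded and nonconstant, neither $\phi$ nor any $\psi_j$ with $j\ge1$ is a polynomial. All their derivatives are therefore nonzero analytic functions. Choose a small $b$ outside the countable union of their zero sets.

Now extract coefficients independently in each key and in the query. This shows that $c$ annihilates every admissible monomial word of total order at most $K$. Lemma A.1 gives $\operatorname{ord}_n(c)>K$, which proves $\operatorname{ord}_\phi(c)\le\operatorname{ord}_n(c)$. □
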